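# Degrees-of-Freedom Gap Estimation for Linear Precoding over a Multipath Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $K\ge3$ single-antenna users who share a band over a multipath channel, with a common set of delays and generic path gains. Managing power spectra tone by tone yields one degree of freedom (DoF). Linear precoding across tones with zero-forcing receivers may yield up to $K/2$. We determine the gap to $K/2$ for such precoding, up to factors depending only on $K$, for every delay set and every number $N$ of tones. Let $m=K^2-3K+1$, and let $\rho$ be the least $s$ for which sums of $s$ delays take fewer than $\binom{s+m}{m}$ values modulo $N$. The gap has order $N^{-1/m}+1/\rho$. On the continuous spectrum it has order $1/\rho$, with sums taken in $\mathbb R$. In particular, for $K\ge4$, a channel with $L$ consecutive taps leaves a gap of order $L^{-1/(K(K-3))}$ that no refinement of the spectrum removes. In contrast, $(K-1)(K-2)$ rationally independent delays leave no gap on the continuous spectrum. We also show that $L$ consecutive taps support only $O(\sqrt K+\sqrt{\log L})$ DoF under such precoding, however many tones are used.

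**Keywords:** Spectrum management, interference alignment, frequency selectivity, discretization, sumsets

## I. Introduction

Users of a common band can manage crosstalk by shaping their power spectra, with frequency division (FDMA) as the simplest case. When all crosstalk gains are nonzero, any such strategy gives the whole network one degree of freedom: at high power, the sum-rate grows like the rate of a single link. More is possible if each symbol is spread over several frequencies, since the variation of the channel can then be used to align interference. Two basic questions follow. How much is the frequency selectivity of a given channel worth? How finely must the band be divided to collect that value?

### Existing work

Luo and Zhang [11] studied the second question for power spectrum allocation. They bounded the duality gap of the $N$-tone problem by $O(1/\sqrt N)$ for Lipschitz channels and by $O(1/N)$ for flat ones, and gave an approximation scheme for FDMA. They asked whether selectivity really slows convergence, and named the restriction to FDMA as a major limitation. For sum-rate power allocation, the faster rate is known to hold on selective channels too [1], [2].

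Precoding across tones has mostly been studied with independent gains on different tones. Put $m=K^2-3K+1$. The scheme of Cadambe and Jafar [4] comes within $O(N^{-1/m})$ of $K/2$ DoF, and $2^{O(K^2)}$ tones suffice for DoF linear in $K$ [13]. Bresler and Tse [3] solved the case $K=3$. For $K\ge4$, Li and Özgür [10] proved a gap of order at least $N^{-1/2}$, with an improvement for $N$ up to an exponential in $K^2$.

A multipath channel has finitely many parameters, so its tones become dependent as the spectrum is refined. Grokop, Tse and Yates [7] constructed alignment schemes from link-dependent delays, and showed that the particular scheme of [4] needs very large bandwidth on such channels. Sun and Luo [17] posed the problem of finding the linear DoF under dependent channel extensions. Their Example 2.2 is our discretized model with integer delays, and their bounds allow one stream per user.

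### Summary of contributions

We allow any number of streams and any block length. All links have the same delay set, and the results hold for almost every choice of path gains.

1) For each $K\ge3$, we find the order of the gap between $K/2$ and the DoF of linear zero-forcing schemes, in both the continuous and the discretized formulation (Theorem 1). The constants do not depend on the delays, their number, or $N$. The gap is governed by the growth of the sumsets of the delay set.

2) For $L$ consecutive taps, we bound this DoF by $O(\sqrt K+\sqrt{\log L})$, uniformly in the number of tones (Theorem 2). Even on a continuous spectrum, DoF linear in $K$ therefore requires $\exp(\Omega(K^2))$ consecutive taps.

### Discussions

Our precoders are those of [4], and the passage from a good scheme to a nearly invariant subspace follows [10]. We then use the linear form [9] of the Plünnecke inequality, with the proof of Petridis [14]. Sumset inequalities were applied to interference channels earlier in [6].

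The main new ingredient is Proposition 1. It says that a single algebraic relation among $m+1$ generic frequency responses forces the sumsets of the delays to grow slowly. This is what makes the upper and lower bounds meet when the tones are dependent.

## II. Continuous and Discretized Formulations

Let $\mathcal T\subset\mathbb R$ be a set of $L$ delays, and write $\chi_\tau(f)=e^{-2\pi\mathrm i\tau f}$. The response from transmitter $j$ to receiver $k$ on the band $[0,1]$ is
$$h_{kj}(f)=\sum_{\tau\in\mathcal T}c_{kj\tau}\chi_\tau(f).$$
"Almost every channel" refers to Lebesgue measure on the complex path gains $c_{kj\tau}$.

For a list $\mathbf f=(f_1,\dots,f_n)$ of frequencies, with repetitions allowed, put $H_{kj}=\operatorname{diag}(h_{kj}(f_1),\dots,h_{kj}(f_n))$. A *scheme* on $\mathbf f$ consists of matrices $U_k,V_k\in\mathbb C^{n\times d_k}$ with
$$U_k^*H_{kj}V_j=0\quad(k\ne j),\qquad \det(U_k^*H_{kk}V_k)\ne0. \tag{1}$$
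Let $d(\mathbf f)$ be the largest value of $\frac1n\sum_kd_k$. The two formulations are
$$d_N^*=\sup\{d(\mathbf f):\ \mathbf f\text{ lists each of }\tfrac1N,\tfrac2N,\dots,1\text{ equally often}\}, \tag{$P_d^N$}$$
$$d_c^*=\sup\{\mathbb E\,d(f_1,\dots,f_n):\ n\ge1,\ \text{each }f_i\text{ uniform on }[0,1]\}. \tag{$P_c$}$$
Repetitions in $(P_d^N)$ represent coding over several OFDM symbols. The joint law in $(P_c)$ is arbitrary, and describes how frequencies are grouped. The case $n=1$ is FDMA and has value $1$.

We use the following normalization whenever all responses are nonzero on the list. The $K(K-1)$ cross links $(k,j)$ form a connected bipartite graph on the receivers and transmitters. Fix a spanning tree containing $(1,2),(3,2),(3,1)$. There remain
$$m=K^2-3K+1$$
cross links $e_1,\dots,e_m$. Diagonal rescaling at the transmitters and receivers preserves $d(\mathbf f)$ and turns every tree response into $1$. It turns the response of $e_i$ into a function $z_i$, and $h_{kk}$ into a function $w_k$.

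Each $z_i$ or $w_k$ is the alternating product of the responses around the cycle that its link closes in the tree. It is therefore a ratio of two products with the same number of responses, at most $K$ each. In particular,
$$w_1=\frac{h_{11}h_{32}}{h_{12}h_{31}}. \tag{2}$$

### Example: monomial precoders

For $s\ge1$, consider the family of functions
$$\mathcal F_{k,s}=\{z^\alpha:|\alpha|\le s\}\cup\{w_kz^\alpha:|\alpha|\le s-1\},\qquad\alpha\in\mathbb Z_+^m.$$
It has $M_s=\binom{s+m}m+\binom{s-1+m}m$ members. As in [4], let every user transmit along the vectors $z^\alpha$ with $|\alpha|\le s-1$. All interference then lies in the span of the first part of $\mathcal F_{k,s}$. If every $\mathcal F_{k,s}$ is linearly independent on the list, we obtain a scheme with
$$d_k=\binom{s-1+m}m=\frac{s}{2s+m}M_s. \tag{3}$$

**Lemma 1.** *Suppose that for one choice of path gains no response vanishes identically, and each $\mathcal F_{k,s}$ is a linearly independent family of meromorphic functions of $f$. Then $d_c^*\ge Ks/(2s+m)$ for almost every channel.*

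*Proof.* The determinant of $\mathcal F_{k,s}$ at $M_s$ frequencies is a meromorphic function of the path gains and the frequencies, and it is not identically zero. For almost every channel it is therefore nonzero at almost every point of $[0,1]^{M_s}$. Choose the frequencies independently and use (3). ∎

## III. Gap Analysis

Let $s\mathcal T=\{\tau_1+\dots+\tau_s:\tau_i\in\mathcal T\}$. Define
$$\rho_c=\min\Big\{s\ge1:|s\mathcal T|<\tbinom{s+m}m\Big\},\qquad \rho_N=\min\Big\{s\ge1:|s\mathcal T\bmod N|<\tbinom{s+m}m\Big\},$$
with $\min\emptyset=\infty$ and $1/\infty=0$. We write $A\asymp B$ if each side is at most a constant times the other, where the constant depends only on $K$.

**Theorem 1.** *Let $K\ge3$, and let $\mathcal T\subset\mathbb R$ be finite and nonempty. For almost every channel and all $N\ge1$,*
$$\frac K2-d_N^*\asymp N^{-1/m}+\frac1{\rho_N},\qquad\qquad \frac K2-d_c^*\asymp\frac1{\rho_c}.$$

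**Corollary 1.** *The following hold for $K\ge3$ and almost every channel.*

*(a) If $K\ge4$ and $\mathcal T=\{0,\dots,L-1\}$, then*
$$\frac K2-d_N^*\asymp N^{-1/m}+L^{-1/(K(K-3))},\qquad \frac K2-d_c^*\asymp L^{-1/(K(K-3))}.$$

*(b) We have $d_c^*=K/2$ if and only if the differences of the delays span a space of dimension at least $m$ over $\mathbb Q$. The fewest paths for which this can happen is $m+1=(K-1)(K-2)$.*

*(c) If $d_c^*=K/2$, then $d_c^*-d_N^*=\Theta(N^{-1/m})$, with constants depending on $K$ and $\mathcal T$.*

*Proof.* In (a), $|s\mathcal T|=s(L-1)+1$ and $|s\mathcal T\bmod N|=\min\{N,|s\mathcal T|\}$. Thus $\rho_c\asymp L^{1/(m-1)}$ and $\rho_N\asymp\min\{N^{1/m},\rho_c\}$, where $m-1=K(K-3)$.

In (b), any $m+1$ delays that are affinely independent over $\mathbb Q$ give $\binom{s+m}m$ distinct sums for every $s$. If there are no such delays, then $|s\mathcal T|=O(s^{m-1})$ and $\rho_c$ is finite.

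In (c), let $S=\max\mathcal T-\min\mathcal T$. Reduction modulo $N$ is injective on $s\mathcal T$ when $sS<N$, so $\rho_N\ge N/S$. ∎

For example, four users with $L$ consecutive taps have a gap of order $N^{-1/5}+L^{-1/4}$. Its order stops improving at about $L^{5/4}$ tones. Part (c) settles the analogue for precoding of the question in [11]: for $K\ge4$, selectivity can make the discretization converge more slowly than $1/\sqrt N$, even on analytic channels. The choice $L=N$ in (a) is the model of independent complex tones.

The proof of Theorem 1 rests on a general fact about generic responses. To treat both formulations together, let $\Phi=\frac1N\mathbb Z$ or $\Phi=\mathbb R$. Let $\nu(s)$ be $|s\mathcal T\bmod N|$ or $|s\mathcal T|$ accordingly, and let $\rho$ be the corresponding index. Thus $\nu(s)$ counts the distinct characters $\chi_\tau$ of $\Phi$ with $\tau\in s\mathcal T$.

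Take indeterminates $b_{i\tau}$ for $0\le i\le m$ and $\tau\in\mathcal T$. Put $\mathbb F=\mathbb C(b)$ and
$$x_i(f)=\sum_\tau b_{i\tau}\chi_\tau(f),\qquad x(f)=(x_0(f),\dots,x_m(f)).$$
Let $t$ be the least degree of a nonzero homogeneous polynomial over $\mathbb F$ that vanishes at $x(f)$ for all $f\in\Phi$. Set $t=\infty$ if there is none.

**Proposition 1.** *There is a constant $C$, depending only on $m$, such that $t\le\rho\le Ct$. Moreover, if $t$ is finite, then*
$$\nu(s)\le C\,t\,s^{m-1}\qquad\text{for all }s\ge t. \tag{4}$$

Monomial precoders work up to a degree proportional to $t$. Beyond that degree, (4) forces a relation among $z_1,\dots,z_m$. Differentiating the relation expresses the direct channel through the cross channels, and this limits every scheme. Proposition 1 is proved in Appendix A and Theorem 1 in Appendix B.

## IV. Consecutive Taps with Many Users

Theorem 1 treats $K$ as fixed. The next estimate is uniform in $K$.

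**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K\ge3$ and $\mathcal T=\{0,\dots,L-1\}$. For almost every channel, every list $\mathbf f$ satisfies*
$$d(\mathbf f)\le C\big(\sqrt K+\sqrt{\log L}\big).$$
*The same bound thus holds for $d_c^*$ and all $d_N^*$. Moreover, $d_c^*\ge C^{-1}\min\{K,\sqrt{\log L}\}$.*

*Proof.* We begin with the lower bound. There are at most $4^m$ indices $\alpha$ with $|\alpha|\le m$. By a union bound over pairs, some $\tau\in\{1,\dots,16^m\}^m$ makes $\alpha\mapsto\langle\tau,\alpha\rangle$ injective on them. If $L>2\cdot16^m$, give the tree links the response $1$, link $e_i$ the response $\chi_{2\tau_i}$, and the direct links the response $\chi_1$. Each $\mathcal F_{k,m}$ then consists of distinct characters, so Lemma 1 gives $d_c^*\ge K/3$. For smaller $L$, apply this to as many users as it allows, or use a single user.

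We now prove the upper bound.

*Step 1: binary forms.* Let $\mathcal P_p$ be the space of binary forms of degree $p$, with the inner product inherited from symmetric tensors. Identify a response with the form $h\in\mathcal P_{L-1}$ for which it equals $h(1,\chi_1(f))$. Write $L-1=p+q$ with $p+1,q+1\ge L/2$, and take orthonormal bases $(\phi_a)$ of $\mathcal P_p$ and $(\psi_b)$ of $\mathcal P_q$.

A scheme defines linear maps $A_{kj}(h)=U_k^*\operatorname{diag}(h)V_j$ on $\mathcal P_{L-1}$, where $\operatorname{diag}(h)$ lists the values of the response on $\mathbf f$. Let $\mathbf A$ be the block matrix with block $A_{kj}(\phi_a\psi_b)$ in row $(k,a)$ and column $(j,b)$. It factors through $\mathbb C^n$, so
$$\operatorname{rank}\mathbf A\le n,\qquad A_{kj}(h_{kj})=0\ \ (k\ne j),\qquad\det A_{kk}(h_{kk})\ne0. \tag{5}$$

For fixed $n,d_1,\dots,d_K$, the channels that admit linear maps satisfying (5) form a constructible set, by Chevalley's theorem. Such a set is null or dense. After discarding countably many null sets, we may assume that it is dense. Put $d=\sum_kd_k$.

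*Step 2: normalization.* We balance the maps in the manner of Kempf and Ness [8]. For a channel in the dense set, minimize
$$\|\mathbf A\|_*-\sum_k\log|\det A_{kk}(h_{kk})|$$
subject to (5), where $\|\cdot\|_*$ is the nuclear norm. The sublevel sets are compact, so a minimizer exists. Its singular value decomposition gives $\mathbf A=\mathbf U^*\mathbf V$ with $\mathbf U\mathbf U^*=\mathbf V\mathbf V^*=S$, an $n\times n$ matrix. Denote the blocks of the factors by $U_{ka}$ and $V_{jb}$.

Multiplying all $V_{jb}$ with a fixed $j$ on the right by an invertible $G$ preserves (5). Also $\|\mathbf U^*\mathbf V'\|_*\le\frac12(\|\mathbf U\|_F^2+\|\mathbf V'\|_F^2)$, with equality at $\mathbf V'=\mathbf V$. Hence $G=I$ minimizes $\frac12\sum_b\|V_{jb}G\|_F^2-\log|\det G|$. Differentiating, and arguing likewise for $\mathbf U$, we get
$$\sum_bV_{jb}^*V_{jb}=I,\qquad\sum_aU_{ka}^*U_{ka}=I,\qquad\operatorname{tr}S=d. \tag{6}$$

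These conditions bound the factors, so we can pass to limits. For *every* choice of cross responses there are thus maps with $A_{kj}(h_{kj})=0$ for $k\ne j$, together with a factorization as above that satisfies (6).

*Step 3: an integral representation.* All integrals below use the uniform probability measure on the unit sphere of $\mathbb C^2$. For a unit vector $\xi$, put $\kappa_\xi=\langle\cdot,\xi\rangle$. Then $\kappa_\xi^p$ is a unit vector in $\mathcal P_p$, and $\langle h,\kappa_\xi^p\rangle=h(\xi)$ for $h\in\mathcal P_p$. By Schur's lemma, $(p+1)\int\kappa_\xi^p(\kappa_\xi^p)^*\,d\xi=I$.

Expand $\kappa_\xi^p=\sum_a\alpha_a\phi_a$ and $\kappa_\xi^q=\sum_b\beta_b\psi_b$. Set $U_k(\xi)=\sum_a\bar\alpha_aU_{ka}$ and $V_j(\xi)=\sum_b\beta_bV_{jb}$. Then $A_{kj}(\kappa_\xi^{L-1})=U_k(\xi)^*V_j(\xi)$, and so
$$A_{kj}(h)=L\int h(\xi)\,U_k(\xi)^*V_j(\xi)\,d\xi. \tag{7}$$
From (6) we obtain
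$$\|U_k(\xi)\|\le1,\qquad\int U_k(\xi)^*U_k(\xi)\,d\xi=\frac I{p+1},\qquad\int V_j(\xi)^*V_j(\xi)\,d\xi=\frac I{q+1}. \tag{8}$$

Let $\|A_{kj}\|$ denote the Hilbert–Schmidt norm. Multiplication $\mathcal P_p\otimes\mathcal P_q\to\mathcal P_{L-1}$ is the orthogonal projection onto symmetric tensors. Therefore $\sum_{k,j}\|A_{kj}\|^2=\|\mathbf A\|_F^2=\operatorname{tr}S^2\ge d^2/n$. By (8), $\|A_{kk}\|^2=L\int\|U_k(\xi)^*V_k(\xi)\|_F^2\,d\xi\le2d_k$. Thus
$$\sum_{k\ne j}\|A_{kj}\|^2\ge d^2/n-2d. \tag{9}$$

*Step 4: choice of the cross responses.* Ryll and Wojtaszczyk [16] proved that in every degree there is a binary form $h^\circ$ with $|h^\circ|\le1$ on the sphere, for which $\gamma=\int|h^\circ|^2$ is at least an absolute positive constant. Take such a form of degree $L-1$, and let the cross responses be independent random unitary rotations of it. By Schur's lemma, a random rotation $h$ satisfies $\mathbb E\|A(h)\|_F^2=\gamma\|A\|^2$ for every fixed linear map $A$.

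Let $B(\xi,\zeta)$ be the $K\times K$ matrix with zero diagonal and off-diagonal entries
$$h_{kj}(\xi)\overline{h_{kj}(\zeta)}-\mathbb E\,h(\xi)\overline{h(\zeta)}.$$
The entries are independent, centered and bounded by $2$. Hence $\|B(\xi,\zeta)\|\le C(\sqrt K+v)$ with probability at least $1-4e^{-v^2}$ [18, Theorem 4.4.5]. By Bernstein's inequality on great circles, each response is $L$-Lipschitz on the sphere. Take a union bound over a net of pairs $(\xi,\zeta)$ with mesh $1/(KL)$ and size $O((KL)^6)$. This gives a realization with
$$\lambda:=\sup_{\xi,\zeta}\|B(\xi,\zeta)\|\le C'(\sqrt K+\sqrt{\log L}).$$

Fix this realization and take the maps from Step 2. Since $A_{kj}(h_{kj})=0$, formula (7) yields
$$-\gamma\sum_{k\ne j}\|A_{kj}\|^2=L^2\iint\sum_{k,j}B_{kj}(\xi,\zeta)\operatorname{tr}\big[U_k(\zeta)U_k(\xi)^*\,V_j(\xi)V_j(\zeta)^*\big]\,d\xi\,d\zeta.$$
By (8), $\iint\sum_j\|V_j(\xi)V_j(\zeta)^*\|_F^2=d/(q+1)^2$, and the corresponding integral for $U$ is $d/(p+1)^2$. By Cauchy–Schwarz, the right side has modulus at most $\lambda L^2d/((p+1)(q+1))\le4\lambda d$. Together with (9), this gives $d/n\le2+4\lambda/\gamma$. ∎

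## V. Discussions

For power allocation, a Lipschitz bound on the channel controls the effect of discretization [11]. For linear precoding, the additive structure of the delays is decisive. On a continuous spectrum, about $K^2$ rationally independent delays give $K/2$ DoF. With consecutive taps, even $K/3$ DoF takes $\exp(\Theta(K^2))$ of them for large $K$.

The results have several limits. The constants in Theorem 1 are far from sharp. The two bounds in Theorem 2 match in order when $K\le\log L\le K^2$, and we have not shown whether the term $\sqrt K$ is needed. We do not treat link-dependent delay sets or finite power. Finally, the converses concern the linear schemes (1), and do not apply to signal-level alignment such as [12].

## Appendix A. Proof of Proposition 1

We use two published facts over a field of characteristic zero. Dimensions are projective.

- **Hilbert function bound** [5]. If a homogeneous prime ideal has dimension $e$ and degree $\Delta$, then the forms of degree $s$ modulo it span a space of dimension at most $\Delta\binom{s+e}e$.
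- **Bézout inequality** [15, Proposition 3.3]. Let $I\subset\mathbb F[X_0,\dots,X_m]$ be generated by forms of degree at most $u$, and let $1\le r\le m$. Then $\sum_{\mathfrak p}\operatorname{length}((\mathbb F[X]/I)_{\mathfrak p})\deg\mathfrak p\le u^r$, where the sum is over the minimal primes of $I$ of height $r$.

Put $y(f)=(\chi_\tau(f))_{\tau\in\mathcal T}$, so that $x(f)=b\,y(f)$. By independence of characters, $\nu$ is the Hilbert function of the set $\{y(f):f\in\Phi\}\subset\mathbb P^{L-1}$.

The degree $s$ monomials in $x$ lie in the span of $\nu(s)$ characters, so $t\le\rho$. Since $\binom{s+m}m\ge s^m/m!$, estimate (4) implies $\rho\le C't$. It remains to prove (4), and we do so by covering the points $y(f)$ with varieties of small total degree.

Let $J\subset\mathbb F[X]$ be the homogeneous ideal of the points $x(f)$. For $g\in\Phi$, let the *shift* $\theta_g$ be the automorphism of $\mathbb F$ over $\mathbb C$ that sends $b_{i\tau}$ to $b_{i\tau}\chi_\tau(g)$. It maps $x(f)$ to $x(f+g)$. Acting on coefficients, it preserves $J$ and degrees.

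*Step 1: inverting the projection.* Take a nonzero form $F\in J$ of degree $t$. Some partial derivative of $F$ is nonzero, and it lies outside $J$ by minimality of $t$. After relabeling and shifting, we may assume that $Q=\partial F/\partial X_0$ satisfies $Q(x(0))\ne0$. Put
$$\Phi'=\{f\in\Phi:Q(x(f))\ne0\},\qquad R=\mathbb F[X,1/Q].$$
Let $\partial_{i\tau}$ differentiate with respect to $b_{i\tau}$, holding $X$ fixed. Define
$$\eta_\tau=-\frac{\partial_{0\tau}F}{Q},\qquad\nabla_{i\tau}=\partial_{i\tau}+\eta_\tau\frac{\partial}{\partial X_i}.$$

Each $\eta_\tau$ is homogeneous of degree one. Differentiating $F(x(f))=0$ in $b_{0\tau}$ shows that $\eta(x(f))=y(f)$ for $f\in\Phi'$. This is Kronecker's classical device for inverting a generic projection. By the chain rule,
$$(\nabla_{i\tau}G)(x(f))=\partial_{i\tau}\big[G(x(f))\big]\qquad(G\in R,\ f\in\Phi'). \tag{10}$$
The derivation $\nabla_{i\tau}$ preserves degree and maps $Q^{-k}\mathbb F[X]$ into $Q^{-k-2}\mathbb F[X]$.

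Call a homogeneous $G\in R$ *null* if it vanishes at $x(f)$ for all $f\in\Phi'$. If $G$ is null and $Q^kG$ is a polynomial, then
$$Q^{k+1}G\in J,\qquad\deg(Q^{k+1}G)\le\deg G+(k+1)t. \tag{11}$$

*Step 2: a stable component of bounded multiplicity.* We use a chain of ideals, as in zero estimates such as [15]. For $u\ge t$, let $I_u$ be generated by the forms in $J$ of degree at most $u$. Let $r(u)$ be the least height of a minimal prime of $I_u$ whose variety contains $x(0)$. This is a nondecreasing function of $u$ with values in $\{1,\dots,m\}$.

Define $a_0=1$ and $a_{j+1}=a_j+2\,m!\,a_j^m+3$. For some $j<m$ we have $r(a_jt)=r(a_{j+1}t)$. Call this value $r$, and put $u=a_jt$, $u'=a_{j+1}t$ and $e=m-r$. Choose a minimal prime $\mathfrak p$ of $I_{u'}$ of height $r$ whose variety contains $x(0)$. It contains a minimal prime of $I_u$, which has height at least $r$. Hence $\mathfrak p$ is also minimal over $I_u$.

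The shifts of $\mathfrak p$ are minimal primes of $I_u$, so there are finitely many of them, say $q$. They have the same degree $\Delta$ and the same length $\mu$ in $I_u$. Their varieties cover all the points $x(f)$, so no nonzero form of degree $t-1$ vanishes on all of them. The two quoted facts give
$$q\mu\Delta\le u^r,\qquad\binom{t-1+m}m\le q\Delta\binom{t-1+e}e. \tag{12}$$
The second inequality implies $q\Delta\ge t^r/m!$. Therefore $\mu\le m!\,a_j^m$, and $u'\ge u+(2\mu+3)t$.

*Step 3: the derivations preserve $\mathfrak p$.* Let $\mathcal O$ be the localization of $\mathbb F[X]$ at $\mathfrak p$. It contains $R$, because $Q(x(0))\ne0$. Fix $\nabla=\nabla_{i\tau}$. By (10) and the identity $\eta(x(f))=y(f)$, the following elements are null:

- $X_l-\sum_\sigma b_{l\sigma}\eta_\sigma$, for $0\le l\le m$;
- $\nabla\eta_\sigma$, for $\sigma\in\mathcal T$;
- $\nabla^kG$, for $0\le k\le\mu$ and any form $G\in J$ of degree at most $u$.

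Their denominators divide $Q$, $Q^3$ and $Q^{2\mu}$ respectively. In each case (11) produces a form of degree at most $u'$ in $J$. So all these elements lie in $\mathfrak p\mathcal O$.

Now take $G\in\mathfrak p$. Since $\mathcal O/I_u\mathcal O$ has length $\mu$, we have $G^\mu\in I_u\mathcal O$. The third item and the Leibniz rule give $\nabla^\mu(G^\mu)\in\mathfrak p\mathcal O$. On the other hand,
$$\nabla^\mu(G^\mu)\equiv\mu!\,(\nabla G)^\mu\pmod{G\mathcal O}.$$
Thus $\nabla G\in\mathfrak p\mathcal O$.

Each $\nabla_{i\tau}$ therefore descends to the field $E=\mathcal O/\mathfrak p\mathcal O$. Write bars for images in $E$. These derivations annihilate $\mathbb C(\bar\eta)$ and act on the $b_{i\tau}$ as partial derivatives. Applying them to a relation of least degree shows that the $b_{i\tau}$ are algebraically independent over $\mathbb C(\bar\eta)$. The first item gives $\bar X=b\bar\eta$.

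*Step 4: lifting the component.* The graded domain $\mathbb C[\bar\eta]$ is the coordinate ring of an irreducible complex variety $Z\subset\mathbb P^{L-1}$. By Step 3, $\mathbb F[\bar\eta]=\mathbb F\otimes_{\mathbb C}\mathbb C[\bar\eta]$. This ring contains $\mathbb F[X]/\mathfrak p$, and both have fraction field $E$. Hence $\dim Z=e\le m-1$.

The $m+1$ rows of $b$ are generic linear forms. They have no common zero, over $\overline{\mathbb F}$, on any complex projective variety of dimension at most $m$. So $\mathbb F[\bar\eta]$ is a finite graded module of rank one over $\mathbb F[X]/\mathfrak p$. It follows that $\deg Z=\Delta$, and that $b$ maps $Z$ onto the variety of $\mathfrak p$.

Suppose that $x(f)$ lies on the variety of $\mathfrak p$. Then $b\,y(f)=b\,y'$ for some $y'$ in the cone over $Z$, with coordinates in $\overline{\mathbb F}$. The vector $y(f)-y'$ lies in $\ker b$. It also lies in the cone over the join of $y(f)$ and $Z$, which is a complex variety of dimension at most $m$. Hence $y(f)=y'$, and so $y(f)\in Z$.

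Write the shifts of $\mathfrak p$ as $\theta_{g_1}\mathfrak p,\dots,\theta_{g_q}\mathfrak p$. For every $f\in\Phi$, some $x(f-g_i)$ lies on the variety of $\mathfrak p$, and then $y(f)\in\operatorname{diag}(y(g_i))Z$. The Hilbert function bound and (12) now give, for $s\ge t$,
$$\nu(s)\le q\Delta\binom{s+e}e\le(a_mt)^r(2s)^{m-r}\le(2a_m)^m\,t\,s^{m-1}.$$
The last step uses $r\ge1$. ∎

## Appendix B. Proof of Theorem 1

In this appendix, constants depend only on $K$. We regard the path gains as indeterminates and put $\mathbb K=\mathbb C(c)$. The shifts $\theta_g$ act on $\mathbb K$ as they do on $\mathbb F$. Any Laurent monomial $\varphi$ in the responses satisfies $\theta_g\varphi(f)=\varphi(f+g)$.

**Lemma 2.** *Suppose $M$ such monomials are linearly independent as functions on $\frac1N\mathbb Z$, over $\mathbb F$ or $\mathbb K$ as appropriate. Then their values at any $\ell$ consecutive tones form a matrix of rank $\min\{M,\ell\}$.*

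*Proof.* By shifting, the rank does not depend on the position of the window. Suppose it is the same for lengths $\ell$ and $\ell+1$. Then successive windows of length $\ell$ span the same space of value vectors. That space contains the value vector at every tone, so it has dimension $M$. The rank therefore increases strictly until it reaches $M$. ∎

### A. Achievability

We claim that if $(m+1)Ks<t$, then a suitable substitution makes every $\mathcal F_{k,s}$ linearly independent on $\Phi$ over $\mathbb F$.

The cycle of $e_1$ has length at least four, so the numerator of $z_1$ contains the response of some tree link $e'$. Assign the response $x_1$ to $e'$, the response $x_0$ to all other tree links, and the response $x_i$ to $e_i$.

Record a degree zero Laurent monomial by its exponents of $x_1,\dots,x_m$. Then $z_1$ has exponent $2\mathbf e_1$. For $i\ge2$, the exponent of $z_i$ is $\mathbf e_i$ plus a multiple of $\mathbf e_1$. These vectors form a basis of a lattice that does not contain $\mathbf e_1$. The two choices $h_{kk}=x_0$ and $h_{kk}=x_1$ give exponents of $w_k$ that differ by $\mathbf e_1$. We pick one that lies outside the lattice.

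The members of $\mathcal F_{k,s}$ are now distinct Laurent monomials of degree zero, with all exponents at least $-Ks$. Multiplying by $(x_0\cdots x_m)^{Ks}$ gives distinct ordinary monomials of degree $(m+1)Ks<t$. These are independent by the definition of $t$, which proves the claim.

In the continuous case, each $\mathcal F_{k,s}$ has a nonzero determinant at some $M_s$ frequencies. Choose numerical values of $b$ that keep these determinants defined and nonzero. Lemma 1 then bounds the gap by $Km/(4s)$. Taking $s$ as large as allowed gives $K/2-d_c^*\le C/t$. If no $s\ge1$ is allowed, this bound is trivial, and if $t=\infty$ we let $s\to\infty$.

In the discrete case, let $s_0\ge0$ be the largest integer with $2(m+1)Ks_0<t$ and $M_{s_0}\le N$, where $M_0=1$. Then $s_0+1\ge C^{-1}\min\{t,N^{1/m}\}$. If $s_0=0$, the trivial bound $K/2$ on the gap suffices, so assume $s_0\ge1$.

Partition the $N$ tones into windows with lengths in $[M_{s_0},2M_{s_0})$. Since $M_{2s_0+1}\ge2M_{s_0}$, each length $\ell$ satisfies $M_s\le\ell<M_{s+1}$ for some $s\in[s_0,2s_0]$. By the claim and Lemma 2, each $\mathcal F_{k,s}$ has a nonzero maximal minor on that window after the substitution. This minor is thus a nonzero rational function of the path gains. For almost every channel, (3) gives each user a fraction of the window that is at least
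$$\frac{\binom{s-1+m}m}{M_{s+1}}=\frac s{s+m}\cdot\frac{s+1}{2s+2+m}\ge\frac12-\frac m{s_0}.$$
Hence $K/2-d_N^*\le C/\min\{t,N^{1/m}\}$. Since $t\asymp\rho$ by Proposition 1, both upper bounds on the gap follow.

### B. Converse

**Lemma 3.** *Consider a list $\mathbf f$ on which no response vanishes. Suppose there are polynomials $P_1,P_2$ of degree at most $s$, where $s\ge1$, such that $P_2(z)=w_1P_1(z)$ and $P_1(z)\ne0$ at every frequency of the list. Then $K/2-d(\mathbf f)\ge1/(12Ks)$.*

*Proof.* Take an optimal scheme in the normalization of Section II, and put $\Gamma=K/2-d(\mathbf f)$. Attach the column space of $V_j$ to transmitter $j$, and attach $\ker U_k^*$ to receiver $k$. By (1), the numbers $\delta_{kj}=n-d_k-d_j$ are nonnegative for $k\ne j$. Their sum is $2(K-1)\Gamma n$.

Along a tree link $(k,j)$, the two attached subspaces are nested with codimension $\delta_{kj}$. Let $V$ be the intersection and $W$ the sum of all $2K$ subspaces. Adding the vertices of the tree one at a time shows that
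$$\dim W-\dim V\le2K\Gamma n.$$
Also $\dim W\ge\max\{d_1,n-d_1\}\ge n/2$. We may assume $\Gamma\le1/(8K)$, and then $\dim V\ge n/4$.

Regard $B=\{1,z_1,\dots,z_m\}$ as a set of diagonal matrices, and write $BX=\sum_{\beta\in B}\beta X$. By (1), $BV\subset W$ and $V\cap w_1V=0$. Choose a nonzero subspace $X\subset V$ that minimizes $\kappa=\dim BX/\dim X$. Then $\kappa\le1+8K\Gamma$.

Following [14], we show by induction that $\dim ABX\le\kappa\dim AX$ for every finite set $A$ of invertible diagonal matrices. When a matrix $a$ is added to $A$, put $Y=X\cap a^{-1}AX$. Then $\dim AX$ increases by $\dim X-\dim Y$. Since $aBY\subset ABX\cap aBX$, the increase in $\dim ABX$ is at most
$$\dim BX-\dim BY\le\kappa(\dim X-\dim Y).$$
This completes the induction, and it follows that $\dim B^sX\le\kappa^s\dim X$.

But $B^sX$ contains $P_1(z)(X+w_1X)$, which has dimension $2\dim X$. Hence $(1+8K\Gamma)^s\ge2$, and $\Gamma\ge(\ln2)/(8Ks)\ge1/(12Ks)$. ∎

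It remains to find $P_1$ and $P_2$. Let $\mathcal A_s$ be the $\mathbb K$-span of the functions $z^\alpha$ on $\Phi$ with $|\alpha|\le s$. Let $t'$ be the least degree of a nonzero polynomial $P$ over $\mathbb K$ with $P(z)=0$ on $\Phi$, or $\infty$ if there is none.

Let $\Pi$ be the product of the $2K-1$ tree responses. Each $\Pi z_i$ is also a product of $2K-1$ responses. So $\Pi^s\mathcal A_s$ lies in the span of $\nu((2K-1)s)$ characters. If $t$ is finite, (4) makes this number smaller than $\binom{s+m}m$ once $s\ge Ct$. Therefore
$$t'\le Ct\le C\rho. \tag{13}$$

Suppose $t'$ is finite, and take a relation $P$ of degree $t'$. By minimality, some $(\partial P/\partial z_i)(z)$ is not identically zero on $\Phi$. The path gains of link $e_i$ occur in no $z_l$ with $l\ne i$. The derivative of $z_i$ in the gain with delay $\tau$ is $\chi_\tau z_i/h_{e_i}$. Differentiating $P(z)=0$ in that gain shows that the nonzero function
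$$g=\frac{\partial P}{\partial z_i}(z)\,\frac{z_i}{h_{e_i}}$$
satisfies $g\chi_\tau\in\mathcal A_{t'}$ for every $\tau\in\mathcal T$.

The functions with this property form a vector space over $\mathbb K$. Replacing $P$ by its shifts gives members that are nonzero at any prescribed frequency. Since $\mathbb K$ is infinite, we can choose $g$ to be nonzero on any prescribed finite set. Each $gh_{kj}$ lies in $\mathcal A_{t'}$. So there are polynomials of degree at most $2t'$ with
$$P_1(z)=g^2h_{12}h_{31},\qquad P_2(z)=g^2h_{11}h_{32},$$
and (2) gives $P_2(z)=w_1P_1(z)$. For almost every channel their finitely many coefficients are defined, and this identity holds wherever the responses are nonzero.

In the continuous case, choose $g(0)\ne0$. For almost every channel, $P_1(z(f))$ is then a nonzero meromorphic function. The hypotheses of Lemma 3 thus hold outside a finite subset of $[0,1]$. A random list in $(P_c)$ avoids that subset almost surely, so $K/2-d_c^*\ge1/(24Kt')$. If $t'=\infty$, we use only $d_c^*\le K/2$, which follows from $\delta_{kj}\ge0$.

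In the discrete case, put $s_N=\lceil mN^{1/m}\rceil$, so that $\binom{s_N+m}m\ge N$. If $t'\le s_N$, choose $g$ to be nonzero at all $N$ tones. If $t'>s_N$, Lemma 2 shows that $\mathcal A_{s_N}$ interpolates every function on the $N$ tones. We then take $P_1=1$ and let $P_2$ interpolate $w_1$. For almost every channel, Lemma 3 applies in both cases, however often the tones are repeated. It gives
$$\frac K2-d_N^*\ge\frac1{24K\min\{t',s_N\}}.$$
By (13), both lower bounds on the gap follow. ∎
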